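# THE LEAST TOLERANCE FOR MOMENT MATCHING ON PRODUCT GRIDS

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** This paper gives asymptotically sharp bounds on the tolerance needed in the relaxed moment matching problem of Milman, Jiang, Jelliffe and Wang [1], when there are many parameters and the whole covariance matrix is prescribed. Their problem comes from drug dosage design, where a controller needs a discrete prior but only the moments of a population model are on record. They place $g$ points on each of $q$ parameter axes and maximize entropy over distributions $p$ on the product grid. Since the moment equations $Tp=m$ may have no such solution, they require only $|Tp-m|^2\le\Omega$. Their convergence result [1, Theorem 3.2] presupposes that this constraint is feasible, and a suitable $\Omega$ is found numerically. We ask how far $\Omega$ can be lowered by the best choice of grid.

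We center and scale the parameters, so that the data are zero means and a $q\times q$ correlation matrix $R$. With the constraint matrix of [1, Section 4], the quantity $|Tp-m|^2$ for a random vector $X$ with distribution $p$ is

$$\mathcal E(X,R)=\sum_i(EX_i)^2+\sum_{i\le j}(EX_iX_j-R_{ij})^2 .$$

Define

$$\Omega(q,g)=\sup_R\,\inf_X\,\mathcal E(X,R),$$

where each coordinate of $X$ takes at most $g$ values. These values are arbitrary. They may differ from axis to axis and may depend on $R$.

Write $\log^{(k)}$ for the $k$-fold natural logarithm, and $\log^*x$ for the least $k\ge0$ with $\log^{(k)}x\le1$. We prove that for each fixed $k\ge2$, as $q\to\infty$,

$$\Omega(q,2k)\sim q\,(\log^{(k)}q)^2,\qquad \Omega(q,2k+1)\sim\frac2\pi\,q\log^{(k)}q. \tag{1.1}$$

Thus every two additional points per axis apply one more logarithm. For the ten points per axis used in [1], the least tolerance is asymptotic to $q(\log^{(5)}q)^2$. The hierarchy ends near $g=2\log^*q$. If $g-2\log^*q\to\infty$ and $g\le q^{1/2500}$, then

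$$\Omega(q,g)\sim\frac{3\pi^2q}{(g-2\log^*q)^4}, \tag{1.2}$$

and this order of magnitude persists up to $g=q/\log q$.

Emery and Lantuéjoul [2] characterize the second moments attainable with a given set of values. Navascués, Pérez-García and Villanueva [3] study the covariances of sums of finitely valued vectors, and Tanaka and Toda [4] analyze maximum entropy discretization as the grid is refined. The closest quantitative results concern the Grothendieck constant of the complete graph [5–8]. They show that variables bounded by $L$ can reproduce the off-diagonal entries of every $R$ when $L$ has order $\sqrt{\log q}$, and for no smaller order [7]. This corresponds to the grid $\{-L,L\}$. A bound on the range alone does not give (1.1) or (1.2), since remote grid points can carry very little probability. We know of no earlier bounds of these forms for freely chosen grids. The paper is arranged as follows.

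In Section 2 upper bounds are obtained by truncating and rounding a Gaussian vector, as in [5]. Their cost is that of a scalar rounding problem, called dual quantization by Pagès and Wilbertz [9]. The constant $\pi\sqrt3$ that appears there is their high resolution constant for the normal law. The idea of covering the tails with a tower of exponentials is taken from Mayekar and Tyagi [10].

Section 3 contains the main work. We construct a correlation matrix for which small error in the second moments forces almost every coordinate to behave like an unbiased rounding of a Gaussian scale mixture. Repeating each direction many times is a device from the literature on Grothendieck constants (see [7, 8]). The second moment calculation for typical projections follows Diaconis and Freedman [11].

Section 4 treats fine grids by a counting argument. Section 5 gives two applications. First, uniform grids with any fixed $g\ge3$ need a tolerance of order $q\log q$. Second, for fixed $0<\epsilon<1$, matching every correlation matrix with least eigenvalue at least $\epsilon$ *exactly* takes $2\log^*q+O_\epsilon(1)$ points per axis.

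**2. The Scalar Rounding Problem.** Let $\phi$ be the standard normal density. Given $L>0$, let $\hat y$ be the point of $[-L,L]$ nearest to $y$. For a finite set $A\subset\mathbb R$, list the points of $\{-L,L\}\cup(A\cap(-L,L))$ as $b_0<b_1<\cdots$, and put

$$D(A,L)=\sum_j\int_{b_j}^{b_{j+1}}(y-b_j)(b_{j+1}-y)\,\phi(y)\,dy. \tag{2.1}$$

The factor multiplying $\phi$ is the variance created by rounding $y$ without bias to $b_j$ or $b_{j+1}$. Note that $D(A,L)\le L^2$, and that adding points to $A$ cannot increase $D(A,L)$.

Call $A$ *covering* if $\min A\le-L$ and $\max A\ge L$, and *admissible* if both are equalities. Let $D_g(L)$ be the infimum of $D(A,L)$ over admissible sets of at most $g$ points. The infimum over covering sets is the same.

**Proposition 2.1.** Let $q\ge4$ and $L=4\sqrt{\log q}$, and let $A$ be admissible. For every $R$ there is a random vector $X$ with values in $A^q$ such that
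$$\sqrt{\mathcal E(X,R)/q}\le D(A,L)+q^{-3}.$$

*Proof.* Let $G$ be centered Gaussian with covariance $R$. We have
$$E(G_i-\hat G_i)^2=2\int_0^\infty t^2\phi(L+t)\,dt\le e^{-L^2/2}=q^{-8}.$$
Hence, by the Cauchy–Schwarz inequality,

$$|E\hat G_i\hat G_j-R_{ij}|\le2q^{-4}\quad\text{for all }i,j. \tag{2.2}$$

Given $G$, round the $\hat G_i$ independently and without bias to their neighbors in $A$. The result satisfies $EX_i=0$ and $EX_iX_j=E\hat G_i\hat G_j+\delta_{ij}D(A,L)$. Therefore $\sqrt{\mathcal E}\le\sqrt q\,D(A,L)+2q^{-3}$. ///

To evaluate $D_g(L)$ we first bound the gaps of an efficient set.

**Lemma 2.2.** Let $A$ be admissible with $D(A,L)\le M$, where $M\ge1$. If $0\le t<L$ and $b$ is the least point of $A$ greater than $t$, then

$$b\le 2M/\phi(t+2). \tag{2.3}$$

Consequently, for all $\Lambda$ above a constant depending only on $M$, the set $A$ has at least $\log^*L-\log^*(\Lambda^3)$ points greater than $\Lambda$, and at least as many less than $-\Lambda$ as this same bound.

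*Proof.* If $b\le2t+4$, then (2.3) follows from $x\phi(x)\le1$. Otherwise the integrand of (2.1) is at least $(b/2)\phi(t+2)$ on $[t+1,t+2]$, which again gives (2.3).

For large $t$, (2.3) implies $b^3\le\exp(t^3)$. As we move from $\Lambda$ to $L$ through successive points of $A$, each step therefore raises $\log^*$ of the cube by at most one. The negative side is symmetric. ///

**Lemma 2.3.** Let $L\to\infty$.

(a) Define $L_1=L$ and $L_{j+1}=\sqrt{2\log L_j}$. For fixed $k\ge1$,
$$D_{2k}(L)\sim L_k^2,\qquad D_{2k+1}(L)\sim\sqrt{2/\pi}\,L_k.$$

(b) If $h=g-2\log^*L\to\infty$, then $D_g(L)\sim\pi\sqrt3/h^2$.

*Proof.* An interval $[a,b]$ with $a\ge0$ contributes to (2.1) at most

$$b\int_a^\infty y\phi(y)\,dy=b\,\phi(a). \tag{2.4}$$

(a) Take $A=\{\pm L_1,\dots,\pm L_k\}$, and add $0$ in the odd case. By (2.4), each interval outside $[-L_k,L_k]$ contributes at most $(2\pi)^{-1/2}$. The central part contributes at most $L_k^2$ in the even case and at most $\sqrt{2/\pi}\,L_k$ in the odd case.

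For the lower bounds we may assume $D(A,L)\le M=2L_k^2$. We claim that for $j\le k$ the $j$-th largest point of $A$ is at least $(1-o(1))L_j$. This holds for $j=1$. Suppose it holds for some $j<k$, and apply (2.3) with $t$ the positive part of the next point down. Since $M\le4\log L_j$, we obtain $(t+2)^2\ge(2-o(1))\log L_j$, which is the claim for $j+1$.

The same argument applies to the $k$ smallest points. Hence, for some $r=(1-o(1))L_k$, the interval $(-r,r)$ contains no point of $A$ in the even case and at most one in the odd case. In the even case,
$$D(A,L)\ge\int_{-r}^r(r^2-y^2)\phi(y)\,dy\ge r^2-1.$$
In the odd case let $x$ be that point, adding one if there is none. Since $|y-x|+|y+x|\ge2|y|$,
$$D(A,L)\ge\int_{-r}^r|y-x|(r-|y|)\phi(y)\,dy\ge\int_{-r}^r|y|(r-|y|)\phi(y)\,dy\ge\sqrt{2/\pi}\,r-1.$$

(b) Put $Q=\int_{\mathbb R}\phi^{1/3}$, so that $Q^3/6=\pi\sqrt3$. If $\log\phi$ varies by at most $\eta$ on an interval $I$ of (2.1), then the contribution of $I$ is within a factor $e^\eta$ of

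$$\frac16\Big(\int_I\phi^{1/3}\Big)^3. \tag{2.5}$$

For the upper bound let $t_0=\min(L,\sqrt{5\log h})$. Divide $[-t_0,t_0]$ into $h-1$ intervals on which $\phi^{1/3}$ has equal integrals. Their lengths are $O(h^{-1/6})$, so $\log\phi$ varies by $o(1)$ on each. Together they contribute at most $(1+o(1))Q^3/(6h^2)$.

If $t_0<L$, add the points $\pm t_j$, where $t_{j+1}=\min(L,e^{t_j})$, until $L$ is reached. At most $2\log^*L$ points are added. By (2.4) the new intervals contribute at most $2\sum_je^{t_j}\phi(t_j)=h^{-5/2+o(1)}$.

For the lower bound we may assume $D(A,L)\le1$. Fix a large $\Lambda$. By Lemma 2.2, $A$ has at most $h+O_\Lambda(1)$ points in $[-\Lambda,\Lambda]$. Add $O_\Lambda(1)$ more, so that $[-\Lambda,\Lambda]$ is divided into intervals of length at most $\Lambda^{-2}$. Then (2.5) and convexity of the cube give
$$D(A,L)\ge\frac{e^{-1/\Lambda}}{6\,(h+O_\Lambda(1))^2}\Big(\int_{-\Lambda}^{\Lambda}\phi^{1/3}\Big)^3.$$
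Let $h$ and $L$ tend to infinity, and then $\Lambda$. ///

**3. The Inequality Constrained Problem.** We now show that in the worst case no distribution does essentially better than Gaussian rounding. We begin with a decomposition that is also used in Section 4.

Let $v_1,\dots,v_q$ be nonzero vectors in $\mathbb R^n$. Let $U$ have rows $v_i/|v_i|$, put $R=UU^t$, and assume

$$U^tU\succeq\frac{q}{16n}I. \tag{3.1}$$

Let $X$ be any finitely valued random vector in $\mathbb R^q$, and write $\mathcal E=\mathcal E(X,R)$. The matrix $\Delta=EXX^t-R$ has Frobenius norm $F\le\sqrt{2\mathcal E}$. With $\Pi$ the orthogonal projection onto the range of $U$, put
$$Z=(U^tU)^{-1}U^tX,\qquad W=X-UZ=(I-\Pi)X.$$
From (3.1) we get the operator norm bound

$$\|EZZ^t-I\|\le16nF/q. \tag{3.2}$$

Also $EWW^t=(I-\Pi)\Delta(I-\Pi)$. This matrix has norm at most $F$, so every square integrable random variable $\xi$ satisfies

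$$\sum_i(EW_i\xi)^2=\max_{|x|=1}\big(E\langle x,W\rangle\xi\big)^2\le F\,E\xi^2. \tag{3.3}$$

Taking its trace gives

$$E|W|^2=\operatorname{tr}\Delta-\operatorname{tr}\Pi\Delta\le\sqrt{q\mathcal E}\,\big(1+\sqrt{2n/q}\big). \tag{3.4}$$

It therefore suffices to bound $E|W|^2$ from below. The difficulty is that $|Z|$ may range over arbitrarily many scales, to which the grids may be adapted. To normalize it, introduce the probability $d\tilde P=|Z|^2dP/E|Z|^2$ and, where $Z\ne0$, the variables
$$\theta=Z/|Z|,\qquad Y_i=\langle v_i,\theta\rangle,\qquad\tilde W_i=|v_i|W_i/|Z|.$$
In our applications the right side of (3.2) tends to zero, so for large $q$ we have $E|Z|^2\sim n$ and

$$Y_i+\tilde W_i=\frac{|v_i|X_i}{|Z|},\qquad\tilde E\,\theta\theta^t\preceq\frac2nI,\qquad\tilde E\tilde W_i^2\le\frac{|v_i|^2}{E|Z|^2}\,EW_i^2. \tag{3.5}$$

The normalization multiplies each grid by a random factor. The next lemma handles this for one coordinate. Given an integer $K$, divide $(0,1)$ into $K$ intervals of equal length and $\mathbb R$ into $K$ intervals of equal normal probability. The $K^2$ products $C=I\times J$ will be called *cells*.

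Throughout, $\mathcal A$ is a family of sets of at most $g$ real numbers that is closed under multiplication by positive scalars. The number $D_0\in[0,L^2]$ is any lower bound for $D(A,L)$ over the covering members of $\mathcal A$.

**Lemma 3.1.** Let $K$ exceed an absolute constant, and let $1\le L\le\frac12\sqrt{\log K}$. Let $S\in(0,1)$, $Y$ and $W$ be real random variables with $Y+W\in\tau(S)A$ almost surely, where $A\in\mathcal A$ and $\tau$ is positive and monotone. Suppose that

$$\sum_C\big|P((S,Y)\in C)-K^{-2}\big|\le1/K, \tag{3.6}$$

$$\sum_C\big|E\,W1_C(S,Y)\big|\le1/K. \tag{3.7}$$

Then $EW^2\ge D_0-gK^{-1/3}$.

*Proof.* We may assume $EW^2\le L^2$. For a bounded measurable $f$ on $(0,1)\times\mathbb R$, put
$$\mu(f)=\iint f(s,y)\phi(y)\,dy\,ds,\qquad\|f\|_*=\sup|f|+\frac1K\sum_C\Big(\sup_Cf-\inf_Cf\Big).$$
The norm $\|\cdot\|_*$ is submultiplicative.

Suppose $f$ is monotone in each variable, in a direction that does not depend on the other variable. Then $\|f\|_*\le5\sup|f|$. Indeed, the cells fall into $2K-1$ diagonals along which $f$ is monotone, and the oscillations on one diagonal sum to at most $2\sup|f|$.

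For general $f$, let $\bar f$ be constant on each cell and equal there to some value of $f$. By (3.6), $E|f-\bar f|(S,Y)\le2\|f\|_*/K$, and hence $E(f-\bar f)^2(S,Y)\le4\|f\|_*^2/K$. Applying (3.6) and (3.7) to $\bar f$, and the Cauchy–Schwarz inequality to $W(f-\bar f)$, we obtain

$$|Ef(S,Y)-\mu(f)|\le\frac{3\|f\|_*}{K},\qquad|E\,Wf(S,Y)|\le\frac{3L\|f\|_*}{\sqrt K}. \tag{3.8}$$

We first show that $\tau(s)A$ is usually covering. Let $B=\{s:\tau(s)\max A<L\}$, and let $f$ be the indicator of $B\times[L+1,\infty)$. It is monotone in each variable, and $W\le-1$ whenever $f(S,Y)=1$. Thus $Ef\le|EWf|$, and (3.8) gives
$$|B|\,\phi(L+2)\le\mu(f)\le30L/\sqrt K.$$
Since $\phi(L+2)\ge K^{-1/8-o(1)}$, we get $|B|\le K^{-3/8+o(1)}$. The lower end is treated in the same way. Therefore

$$\int_0^1D(\tau(s)A,L)\,ds\ge D_0-K^{-3/8+o(1)}. \tag{3.9}$$

Now write $A=\{a_1<\dots<a_r\}$, and let $b_j(s)$ be the point of $[-L,L]$ nearest to $\tau(s)a_j$. Put $b_0=-L$ and $b_{r+1}=L$. Each $b_j$ is monotone in $s$. Define
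$$\chi_j=1\{y\ge b_j(s)\}-1\{y\ge b_{j+1}(s)\},$$
$$d_0=\sum_{j=0}^r\chi_j\,(\hat y-b_j)(b_{j+1}-\hat y),\qquad d_1=\sum_{j=0}^r\chi_j\,(b_j+b_{j+1}-2\hat y).$$
The properties of the norm give $\|d_0\|_*=O(gL^2)$ and $\|d_1\|_*=O(gL)$.

The variable $Y+W$ never lies strictly between $b_j(S)$ and $b_{j+1}(S)$, so $(Y+W-b_j)(Y+W-b_{j+1})\ge0$. Expanding this product yields
$$W^2\ge d_0(S,Y)+W\,d_1(S,Y).$$
By (3.8), $EW^2\ge\mu(d_0)-O(gL^2K^{-1/2})$. Finally, $\mu(d_0)$ is the integral in (3.9). ///

Next we choose the directions.

**Lemma 3.2.** Let $K$ be large, $n=K^{16}$ and $N=n^3$. There are $w_1,\dots,w_N\in\mathbb R^n$ such that $\big||w_a|^2/n-1\big|\le1/K$ for all $a$, and such that the fraction of the $w_a$ in any intersection of at most four half-spaces is within $n^{-1/2}$ of its standard Gaussian measure.

*Proof.* Take independent standard Gaussian vectors. By the chi-square tail bound, the first property fails with probability at most $2Ne^{-n/(8K^2)}$.

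The Vapnik–Chervonenkis inequality [12, Theorem 12.5] concerns a class of sets that cuts at most $s$ subsets from any $N$ points. It states that empirical and true measure differ by more than $t$ on some member with probability at most $8se^{-Nt^2/32}$. Half-spaces have VC dimension $n+1$, so here $s\le(N+1)^{4(n+1)}$, while $Nt^2=n^2$. Both failure probabilities tend to zero. ///

**Theorem 3.3.** For every $q$ above an absolute constant there is a $q\times q$ correlation matrix $R$ with the following property. Let $L=\sqrt{\log q}/30$, and let $g$, $\mathcal A$ and $D_0$ be as above. If each coordinate of $X$ takes its values in some member of $\mathcal A$, then
$$\sqrt{\mathcal E(X,R)/q}\ge D_0-gq^{-1/800}.$$

*Proof.* Let $K=\lceil q^{1/200}\rceil$, so that $1\le L\le\frac12\sqrt{\log K}$. Let $v_1,\dots,v_q$ list the vectors of Lemma 3.2, each $\lfloor q/N\rfloor$ or $\lceil q/N\rceil$ times, and put $R=UU^t$. For any unit vector $z$, at least a quarter of the $w_a$ satisfy $|\langle w_a,z\rangle|\ge1$. Hence $|Uz|^2\ge\frac q{2N}\cdot\frac N4\cdot\frac1{2n}$, which is (3.1).

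We may assume $\mathcal E\le qL^4$, so that $F\le q^{0.6}$. The right side of (3.2) is then at most $1/K$. Thus (3.5) holds, and $|v_i|^2/E|Z|^2\le1+3/K$.

Use an independent uniform variable to break ties among the values of $|Z|$. This gives a variable $S$, uniform on $(0,1)$ under $\tilde P$, such that $1/|Z|=\tau(S)$ with $\tau$ positive and monotone. We shall verify (3.6) and (3.7) for $(S,Y_i,\tilde W_i)$ under $\tilde P$, for most $i$.

Fix a cell $C=I\times J$, and for unit $z$ put $f_a(z)=1\{\langle w_a,z\rangle\in J\}-1/K$. Gebelein's inequality [13] states that $|\operatorname{Cov}(f(G),f(G'))|\le|r|\operatorname{Var}f(G)$ for jointly normal standard variables with correlation $r$. With Lemma 3.2 it gives
$$\frac1N\sum_af_a(z)f_a(z')\le|\langle z,z'\rangle|+3n^{-1/2}.$$
Let $(S',\theta')$ be an independent copy of $(S,\theta)$ under $\tilde P$. By (3.5), $\tilde E\langle\theta,\theta'\rangle^2\le2/n$. Therefore
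$$\frac1N\sum_a\big(\tilde E\,1_I(S)f_a(\theta)\big)^2=\tilde E\Big[1_I(S)1_I(S')\frac1N\sum_af_a(\theta)f_a(\theta')\Big]\le5n^{-1/2}=5K^{-8}.$$
When $v_i=w_a$, the term of (3.6) belonging to $C$ is $|\tilde E\,1_I(S)f_a(\theta)|$. The left side of (3.6) thus has average at most $3K^{-2}$ over $a$. By Markov's inequality, (3.6) fails for at most $3N/K$ directions, and so for at most $6q/K$ coordinates.

For (3.7), fix $a$ and $C$. Apply (3.3) to $\xi=|Z|\,1_C(S,\langle w_a,\theta\rangle)$, taken to be zero where $Z=0$. This gives
$$\sum_{i:\,v_i=w_a}\big(\tilde E\,\tilde W_i1_C(S,Y_i)\big)^2\le\frac{|w_a|^2F\,E\xi^2}{(E|Z|^2)^2}\le2F\,\tilde P\big((S,\langle w_a,\theta\rangle)\in C\big).$$
The sum over all $a$ and $C$ is at most $2NF$. By the Cauchy–Schwarz inequality, a coordinate violating (3.7) contributes at least $K^{-4}$ to that sum. There are therefore at most $2K^{52}q^{0.6}\le q/K$ such coordinates.

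Lemma 3.1 and (3.5) now give $(1+3/K)EW_i^2\ge D_0-gK^{-1/3}$ for at least $(1-7/K)q$ coordinates. Since $\sqrt{2n/q}\le1/K$ and $D_0\le L^2$, we conclude from (3.4) that
$$\sqrt{\mathcal E/q}\ge D_0-gK^{-1/3}-11L^2/K\ge D_0-gK^{-1/4}.$$
The theorem follows because $K^{-1/4}\le q^{-1/800}$. ///

Take $\mathcal A$ to be the family of all sets of at most $g$ points. Theorem 3.3 and Proposition 2.1 show that, for all large $q$ and every $g\ge2$,

$$D_g\big(\tfrac1{30}\sqrt{\log q}\big)-gq^{-1/800}\ \le\ \sqrt{\Omega(q,g)/q}\ \le\ D_g\big(4\sqrt{\log q}\big)+q^{-3}. \tag{3.10}$$

For both values of $L$ we have $\log^*L=\log^*q+O(1)$, and $L_k^2\sim\log^{(k)}q$ when $k\ge2$. Both error terms are $o(g^{-2})$ when $g\le q^{1/2500}$. Lemma 2.3 therefore yields the main result.

**Theorem 3.4.** As $q\to\infty$, we have $\Omega(q,2)\asymp q(\log q)^2$ and $\Omega(q,3)\asymp q\log q$. For each fixed $k\ge2$, the relations (1.1) hold. If $g-2\log^*q\to\infty$ and $g\le q^{1/2500}$, then (1.2) holds.

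The matrix in Theorem 3.3 is singular. However, $\inf_X\sqrt{\mathcal E(X,R)}$ is a Lipschitz function of $R$, so $\Omega(q,g)$ is unchanged if only positive definite data are allowed.

**4. Fine Grids.** For larger $g$, the error term in (3.10) exceeds the main term. A different matrix recovers the order of magnitude.

**Theorem 4.1.** If $q\to\infty$, $g-2\log^*q\to\infty$ and $g\le q/\log q$, then
$$\Omega(q,g)\asymp\frac q{(g-2\log^*q)^4}.$$

*Proof.* The upper bound follows from (3.10) and Lemma 2.3(b). For the lower bound, Theorem 3.4 allows us to assume $g\ge q^{1/2500}$. Put $k=2g$, $n=16g$ and $\delta=\eta/g$, where $\eta<1$ is a small positive constant. The constants $c_1,c_2,c_3$ below are absolute.

Let $V$ be a $q\times n$ standard Gaussian matrix with rows $v_i$. Its singular values are within $\sqrt n+t$ of $\sqrt q$ with probability at least $1-2e^{-t^2/2}$ [14, Theorem II.13]. With probability tending to one, they therefore lie in $[\sqrt q/2,2\sqrt q]$, and $0<|v_i|^2\le2n$ for all $i$. On this event (3.1) holds. Suppose that some $X$ with at most $g$ values per coordinate has $\mathcal E(X,UU^t)\le q\delta^4$. We show that this requires a further event whose probability tends to zero.

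Call an $n\times k$ matrix $\Theta$ *regular* if it has unit columns and $\det\Theta^t\Theta\ge2^{-k}$. Let $\tau\in(0,\infty)^k$, and let $\mathcal P$ be a partition of $\{1,\dots,k\}$ into $g$ nonempty blocks. Write $H(\mathcal P,\tau)\subset\mathbb R^k$ for the span of the restrictions of $\tau$ to the blocks, and put
$$\rho(v;\Theta,\tau)=\min_{\mathcal P}\operatorname{dist}\big(\Theta^tv,H(\mathcal P,\tau)\big).$$

*Selecting support points.* The right side of (3.2) tends to zero, so (3.4) and (3.5) give $\tilde E|\tilde W|^2\le5q\delta^2$. The projection of $\theta$ onto any subspace of dimension less than $k$ has mean square at most $2k/n=1/4$. By Markov's inequality we can choose $k$ outcomes in succession, each with $|\tilde W|^2\le16q\delta^2$ and with $\theta$ at distance at least $2^{-1/2}$ from the span of its earlier values.

These values of $\theta$ form a regular matrix $\Theta$. Let $\tau$ list the corresponding values of $1/|Z|$. By (3.5), the $k$ values of $Y_i+\tilde W_i$ form a vector in some $H(\mathcal P_i,\tau)$. Hence

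$$\sum_i\rho(v_i;\Theta,\tau)^2\le16kq\delta^2. \tag{4.1}$$

*Reducing to finitely many pairs.* Divide the unit sphere of $\mathbb R^n$ into at most $(5/\delta)^n$ pieces of diameter at most $\delta$. Divide $[0,1]$ into at most $2k/\delta$ intervals of length at most $\delta/k$. Classify the pairs $(\Theta,\tau)$ with $\Theta$ regular by the pieces containing the columns and the intervals containing the numbers $\min(1,\tau_j/\tau_l)$. There are at most $\exp(c_1g^2\log(g/\eta))$ classes. Fix a representative of each class, independently of $V$.

Let $(\Theta',\tau')$ represent the pair in (4.1). If $j$ lies in a block $B$, then
$$\tau_j/\max_{l\in B}\tau_l=\min_{l\in B}\min(1,\tau_j/\tau_l).$$
The restrictions of $\tau$ and $\tau'$ to $B$, scaled to have largest entry one, are thus within distance $\delta$ of each other. It follows that the orthogonal projections onto $H(\mathcal P,\tau)$ and $H(\mathcal P,\tau')$, which are block diagonal, differ in norm by at most $\delta$. Consequently
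$$\rho(v;\Theta',\tau')\le\rho(v;\Theta,\tau)+|(\Theta-\Theta')^tv|+\delta|\Theta^tv|.$$
Using $\|V\|\le2\sqrt q$ and (4.1), we get $\sum_i\rho(v_i;\Theta',\tau')^2\le64kq\delta^2$. At least half of the rows therefore satisfy

$$\rho(v_i;\Theta',\tau')\le12\delta\sqrt k. \tag{4.2}$$

*Estimating the probability.* Fix a representative and a partition, and write $H=H(\mathcal P,\tau')$. The covariance of $\Theta'^tv_i$ has trace $2g$ and determinant at least $4^{-g}$. Its compression to $H$ has determinant at most $2^g$, by the inequality of arithmetic and geometric means. By Fischer's determinant inequality, its compression to $H^\perp$ has determinant at least $8^{-g}$.

The component of $\Theta'^tv_i$ in the $g$-dimensional space $H^\perp$ thus has density at most $(4/\pi)^{g/2}$. A ball of radius $r\sqrt g$ in that space has volume at most $(2\pi e)^{g/2}r^g$. So this component has length at most $12\delta\sqrt{2g}$ with probability at most $(c_2\delta)^g$. There are at most $g^{2g}/g!\le(eg)^g$ partitions, and hence (4.2) has probability at most $(c_3\eta)^g$.

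The rows are independent. For $c_3\eta<1$, the probability that (4.2) holds for some representative and half of the rows is at most
$$\exp\big(c_1g^2\log(g/\eta)\big)\,2^q\,(c_3\eta)^{gq/2}.$$
Since $g\log g\le q$ and $g=o(q)$, this tends to zero when $\eta$ is small enough. For some $V$ no such $X$ exists, and so $\Omega(q,g)\ge\eta^4q/g^4$. ///

**5. Applications.** We first consider the uniform grids used in [1]. Define $\Omega_u(q,g)$ like $\Omega(q,g)$, but require the values of each coordinate to lie in an arithmetic progression of at most $g$ terms. Its position and step remain free on every axis.

**Theorem 5.1.** For large $q$, uniformly in $3\le g\le q^{1/2500}$,
$$\Omega_u(q,g)\asymp q\min\Big\{\frac{\log q}{g^2},\ \frac{(\log q)^2}{g^4}\Big\}.$$

*Proof.* In Proposition 2.1 take the progression from $-L$ to $L$ with $g$ or $g-1$ terms, whichever is odd. It contains $0$, and its step is $s\asymp\sqrt{\log q}/g$. The integrand of (2.1) is at most $\min(s^2,s|y|)\phi(y)$. This gives the upper bound.

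For the lower bound let $L=\sqrt{\log q}/30\ge3$ and $r=L/g$. A covering progression $A$ has step at least $2r$, so every interval of (2.1) that meets $[-1,1]$ has length at least $r$. At most $3/\min(r,1)$ points of $A$ lie in $[-2,2]$. Hence a subset of $[-1,1]$ of measure at least one stays at distance at least $\min(r,1)/8$ from all endpoints. It follows that
$$D(A,L)\ge\phi(1)\,r\min(r,1)/16.$$
Apply Theorem 3.3 with this value of $D_0$. Its error term is $o(g^{-2})$, and hence $o(D_0)$. ///

For fixed $g\ge3$, a uniform grid therefore has the same order of error as a grid with only three points per axis.

We turn to the equality constrained problem of [1, Section 2]. Let $g^*(q,\epsilon)$ be the least $g$ such that every correlation matrix $R\succeq\epsilon I$ has $\mathcal E(X,R)=0$ for some $X$ with at most $g$ values per coordinate.

**Theorem 5.2.** Let $q\to\infty$.

(a) For fixed $0<\epsilon<1$, we have $g^*(q,\epsilon)=2\log^*q+O_\epsilon(1)$.

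(b) If $\epsilon\to0$ and $\epsilon\ge(\log q)^2/q^2$, then $g^*(q,\epsilon)-2\log^*q\asymp\epsilon^{-1/2}$.

(c) If $\epsilon\to0$ and $\epsilon\ge q^{-1/1300}$, then $g^*(q,\epsilon)-2\log^*q\sim(\pi\sqrt3/\epsilon)^{1/2}$.

The upper bounds hold with a grid that depends only on $q$ and $\epsilon$, and with a distribution that is positive at every grid point.

*Proof.* For the upper bounds we may assume $\epsilon\le1/2$. Put $\epsilon'=\epsilon-3q^{-3}$ and $L=4\sqrt{\log q}$. By Lemma 2.3(b) there is an admissible set $A$ of the asserted size with $D(A,L)\le\epsilon'$.

Given $R\succeq\epsilon I$, the correlation matrix $R'=(R-\epsilon'I)/(1-\epsilon')$ has least eigenvalue at least $3q^{-3}$. In particular $|R'_{ij}|\le1-3q^{-3}$ for $i\ne j$. Let $\kappa(r)=E\hat G\hat G'$, where $G,G'$ are jointly normal standard variables with correlation $r$. This function is continuous, and $|\kappa(r)-r|\le2q^{-4}$ by (2.2). So for $i\ne j$ we can choose $R''_{ij}=R''_{ji}$ within $2q^{-4}$ of $R'_{ij}$ such that $\kappa(R''_{ij})=R'_{ij}$. With unit diagonal, $R''$ satisfies $\|R''-R'\|\le2q^{-3}$, and is therefore positive definite.

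Apply the construction of Proposition 2.1 to $R''$. It gives
$$EX_i=0,\qquad EX_iX_j=\frac{R_{ij}}{1-\epsilon'}\quad(i\ne j),\qquad EX_i^2\le1+\epsilon'<\frac1{1-\epsilon'}.$$
Rounding a coordinate without bias to $\pm L$ instead would preserve the means and cross moments, and would give it second moment $L^2>2$. Use this alternative independently in each coordinate, with the probability that makes $EX_i^2=1/(1-\epsilon')$. That probability is less than one. Then $\sqrt{1-\epsilon'}\,X$ matches $R$ exactly. Every grid point has positive probability, because the Gaussian vector has a positive density.

For the lower bounds let $R$ be any correlation matrix. If $X$ matches $(1-\epsilon)R+\epsilon I$ exactly, then $\mathcal E(X/\sqrt{1-\epsilon},R)=q\epsilon^2/(1-\epsilon)^2$. Hence

$$\sqrt{\Omega(q,g)/q}\le\frac{\epsilon}{1-\epsilon}\quad\text{whenever }g\ge g^*(q,\epsilon). \tag{5.1}$$

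In case (a) we already know that $g^*=O_\epsilon(\log^*q)$. By (3.10) and (5.1), some admissible set of at most $g^*$ points has $D(A,\sqrt{\log q}/30)\le1/(1-\epsilon)$. Lemma 2.2 then gives $g^*\ge2\log^*q-O_\epsilon(1)$.

In the other cases take $g=2\log^*q+\lfloor\lambda\epsilon^{-1/2}\rfloor$ with $\lambda>0$ constant. In case (b), Theorem 4.1 shows that the inequality in (5.1) fails when $\lambda$ is small enough. In case (c), (1.2) shows that it fails whenever $\lambda^2<\pi\sqrt3$. Thus $g^*>g$ for large $q$. ///

Positivity is useful here because it ensures that the entropy maximizer has the exponential form [1, (2.8)], with finite multipliers. Feasibility alone does not ensure this, as the grid $\{-1,0,1\}$ with mean zero and variance one shows.

**6. Concluding Remarks.** The lower bounds apply to every distribution on every product grid, so they do not depend on the entropy objective or on the algorithm. The grid itself, on the other hand, matters a great deal. For fixed $g\ge4$, replacing uniform spacing by the explicit sets of Lemma 2.3 reduces the worst case tolerance by an unbounded factor. In the ranges of (1.1) and (1.2), adapting the grid to the data gives no further gain in the worst case, even in the leading constant.

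The results are asymptotic in $q$ and concern standardized data with all cross moments prescribed. They give no numerical bound for the five parameter digoxin example of [1], and the small exponents have not been optimized. We have not determined the leading constants for $g=2,3$, or the order of $\Omega(q,g)$ beyond $g=q/\log q$. When $g$ grows but stays below $2\log^*q+O(1)$, the bounds (3.10) still apply, but we have not reduced them to a closed form.
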